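# Recurrence of the inductive mean on metric trees without a first moment

Claude

*Autonomous unpublished manuscript*

### Abstract

For integrable data on a metric tree, the inductive mean stays at distance of order $1/n$ from a vertex if each branch at that vertex carries less than half of the first moment. This is impossible when the first moment is infinite, and we ask whether the mean still returns that close infinitely often. For isotropic laws on the tripod, we show that a finite moment of order $2/3$ suffices, without any regularity assumption, and that no smaller order does. For the tail $x^{-2/3}(\log x)^\gamma$ the returns occur if and only if $\gamma\le 1/2$. With $k$ legs, the critical order is $\pi^{-1}\arccos(-1/(k-1))$. For Pareto distances independent of the direction, we also find the critical index for arbitrary leg probabilities, and for uniform directions on the regular binary tree. The latter is about $0.597$, so that binary trees no longer behave like tripods.

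*Keywords:* Inductive mean; metric tree; recurrence; heavy tail; reflected random walk; Wiener–Hopf factorization

2020 Mathematics Subject Classification: Primary 60F15; Secondary 60G50, 60J05

## 1. Introduction

A simple way to average points of a tree, a task which arises in phylogenetics, is to process them one at a time. Let $(T,d)$ be a locally finite metric tree, and let $X,X_1,X_2,\dots$ be independent and identically distributed (i.i.d.) points of $T$. The *inductive mean* $\vec X_n$ is reached from $\vec X_{n-1}$ by travelling the fraction $1/n$ of the way towards $X_n$. We fix $z\in T$, set $\vec X_0=z$, and write
$$R=d(z,X),\qquad R_n=d(z,X_n),\qquad V_n=n\,d(z,\vec X_n),\qquad m(x)=\mathrm E\min\{R,x\}.$$

Sturm [12] proved laws of large numbers for $\vec X_n$ in spaces of nonpositive curvature. Basrak [2] showed that on binary trees the strong law needs only $\mathrm ER<\infty$. Yokota [13] obtained the same in general Hadamard spaces, and Pischke [9] made that result quantitative. Basrak also found a phenomenon with no counterpart on the real line: if $z$ is a vertex and each branch at $z$ contributes less than half of $\mathrm ER<\infty$, then $(V_n)$ is tight [2, Theorems 1(iii) and 3(iii)]. Less is known when $\mathrm ER=\infty$. Lee and Jung [6] prove a weak law for sample Fréchet means on symmetric spaces, under a tail condition which keeps all moments of order below one finite.

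Neither the strong law nor the tightness of $(V_n)$ can hold if $\mathrm ER=\infty$ (Proposition 1). The rate $1/n$ may nevertheless survive along a subsequence. We call the inductive mean *recurrent* at $z$ if $\liminf V_n<\infty$ almost surely (a.s.), and *transient* at $z$ if $V_n\to\infty$ a.s. On the line this is the usual classification of random walks. For symmetric laws, a first moment then implies recurrence [4], and the stable laws show that no lower moment does.

Our main result, Theorem 1, shows that adding a third half-line lowers the critical order from $1$ to $2/3$. It concerns isotropic laws, for which the leg is uniform and independent of $R$. It gives an integral test which is sufficient for recurrence whatever the law of $R$, and which is also necessary for smooth tails of the critical index.

For isotropic laws, $(V_n)$ is a reflected random walk, a special case of Kemperman's oscillating walk [5]. Lemma 2 below is a version of his criterion. Rogozin and Foss [11] studied such walks in stable domains of attraction, and the position of the threshold for power tails can be extracted from their work. For irregular tails, the closest results that we know are the moment conditions of Peigné and Woess [8]. A moment of order $1/2$ suffices when all steps point towards the origin, and there are extensions to steps with an integrable outward part. In our problem neither part is integrable. The new ingredient is a bound on the ladder height which holds for every law of $R$, and which is attained by power tails of the critical index.

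Section 2 contains Theorem 1 and then treats Pareto distances with unequal leg probabilities. There we use Lyapunov functions of the kind employed by Menshikov, Petritis and Wade [7] for one-sided or symmetric jumps on complexes of half-lines. Section 3 treats Pareto distances and uniform directions on the regular binary tree. With a first moment, such a tree can be reduced to a tripod [2, Section 3]. We show that without it the two spaces have different critical indices.

## 2. Results on tripods and spiders

We start with two facts that hold on every tree. Throughout, $c$ and $C$ are positive constants whose values may change.

**Lemma 1.** *Let $g_n$ be the length of $[z,\vec X_{n-1}]\cap[z,X_n]$. Then*
$$V_n=\max\{V_{n-1}-R_n+2g_n,\ R_n-V_{n-1}+2(n-1)g_n\}.\tag{1}$$
*In particular, $|V_{n-1}-R_n|\le V_n\le V_{n-1}+R_n$. The lower bound is attained if $g_n=0$, and the upper bound if one segment contains the other.*

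*Proof.* Put $D=d(z,\vec X_{n-1})$. The path from $\vec X_{n-1}$ to $X_n$ has length $\ell=D+R_n-2g_n$. After arc length $t$, its distance from $z$ is $\max\{D-t,R_n-\ell+t\}$. Take $t=\ell/n$ to obtain (1). The rest follows from $0\le g_n\le\min\{D,R_n\}$. ∎

**Proposition 1.** *If $\mathrm ER=\infty$, then $\limsup d(z,\vec X_n)=\infty$ a.s., and $\liminf_n\mathrm P(V_n\le x)\le1/2$ for every $x>0$.*

*Proof.* The first claim follows from $R_n\le V_n+V_{n-1}$ and $\limsup R_n/n=\infty$. For the second, Lemma 1 shows that $V_n\wedge t-V_{n-1}\wedge t$ is always at least $-(R_n\wedge t)$, and is at least $R_n\wedge t-2x$ if $V_{n-1}\le x$. Hence
$$\mathrm E(V_n\wedge t)-\mathrm E(V_{n-1}\wedge t)\ge\big(2\mathrm P(V_{n-1}\le x)-1\big)m(t)-2x.$$
If the claim failed, we could fix $t$ so that the right-hand side exceeds $1$ for all large $n$. This is impossible for a bounded sequence. ∎

For the rest of this section, $T$ is the $k$-spider, $k\ge3$. It consists of $k$ half-lines, called legs, joined at the origin $z$. The tripod is the case $k=3$. We write $X=(J,R)$, where $J$ is the leg, and assume that $\mathrm P(R>0)>0$. The law is *isotropic* if $J$ is uniform and independent of $R$. Set
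$$p=\frac1k,\qquad r=\frac1{k-1},\qquad \delta=\frac{\arcsin r}{\pi},\qquad \alpha_k=\frac12+\delta=\frac{\arccos(-r)}{\pi}.$$
Thus $\alpha_3=2/3$.

Suppose that the law is isotropic. Let $Y_n=-R_n$ if $J_n$ is the leg of $\vec X_{n-1}$, and $Y_n=R_n$ otherwise, where a mean at the origin is assigned to leg 1. The $Y_n$ are i.i.d., with signs independent of their moduli and negative with probability $p$. By Lemma 1,
$$V_n=|V_{n-1}-Y_n|.$$
The walk $Z_n=Y_1+\dots+Y_n$ can be coupled to lie above a nondegenerate symmetric walk, so $\sup Z_n=\infty$ a.s. Let $H$ be its first strict ascending ladder height. For $\operatorname{Im}\zeta\ge0$, define
$$\psi(\zeta)=1-\mathrm Ee^{i\zeta R},\qquad \chi(\zeta)=1-\mathrm Ee^{i\zeta H}.$$

**Lemma 2.** *For an isotropic law, $V_n\to\infty$ a.s. if $|\chi|^{-2}$ is integrable on some real neighbourhood of $0$. Otherwise, $\liminf V_n=0$ a.s.*

*Proof.* Let $0=\tau_0<\tau_1<\cdots$ be the strict ascending ladder epochs, and $H_j=Z_{\tau_j}-Z_{\tau_{j-1}}$. For $\tau_j\le n<\tau_{j+1}$ we have $V_n=V_{\tau_j}-(Z_n-Z_{\tau_j})\ge V_{\tau_j}$. So $W_j=V_{\tau_j}$ has the same lower limit as $(V_n)$, and $W_j=|W_{j-1}-H_j|$.

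To realize $(W_j)$, take independent renewal sequences $(A_j)$ and $(B_j)$ started at $0$, with increments distributed as $H$. At each step, advance the one that is behind, choosing $A$ in a tie. The gap between them has the law of $(W_j)$. If $|A_j-B_l|<\varepsilon$, then the gap is below $\varepsilon$ at some time not earlier than $\min\{j,l\}$. Indeed, consider the first moment at which $A$ is about to leave $A_j$ or $B$ is about to leave $B_l$. In the first case the position of $B$ lies in $[A_j,B_l]$, and the second case is symmetric.

Let $U$ be the renewal measure. Fix $\varepsilon>0$ and put $Q_l=[l\varepsilon,(l+1)\varepsilon)$. For $0<\eta\le1/\varepsilon$, the kernel $e(x)=2(1-\cos\eta x)/(\eta x^2)$ satisfies
$$\iint e(x-y)\,U(dx)U(dy)=\int_{-\eta}^{\eta}\Big(1-\frac{|\theta|}{\eta}\Big)\frac{d\theta}{|\chi(\theta)|^2}.\tag{2}$$
To see this, apply Fubini's theorem with $\sum_jt^j\mathrm P(A_j\in\cdot)$ in place of $U$, and let $t\uparrow1$. The limit on the right is justified by Fatou's lemma and the bound $|\chi(\theta)|\le2|1-t\mathrm Ee^{i\theta H}|$.

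The kernel is nonnegative, bounded away from zero on $[-\varepsilon,\varepsilon]$, and at most $C/(1+x^2)$. Also, $\sum_lU(Q_l)U(Q_{l+j})\le\sum_lU(Q_l)^2$ for each $j$. Hence (2) shows that $|\chi|^{-2}$ is integrable near $0$ if and only if $\sum_lU(Q_l)^2<\infty$.

If this sum is finite, then for every $K$ the expected number of pairs $(j,l)$ with $|A_j-B_l|\le K$ is finite. Therefore $W_j\to\infty$ a.s.

Suppose that it is infinite, and let $u_l$ be the probability that $A$ visits $Q_l$. Since $U(Q_l)\le u_lU(Q_0)$, we have $\sum u_l^2=\infty$. Let $E_l$ be the event that both sequences visit $Q_l$. By the strong Markov property,
$$\mathrm P(E_l)=u_l^2,\qquad \mathrm P(E_l\cap E_{l+j})\le u_l^2(u_{j-1}+u_j)^2,\quad j\ge1.$$
Thus $N_L=\sum_{l\le L}\mathbf 1_{E_l}$ satisfies $\mathrm EN_L^2\le \mathrm EN_L+8(\mathrm EN_L)^2$. By the Paley–Zygmund inequality, infinitely many $E_l$ occur with positive probability. This event is invariant under finite permutations of the i.i.d. pairs $(A_j-A_{j-1},B_j-B_{j-1})$, so it has probability one by the Hewitt–Savage law. Hence $\liminf W_j\le\varepsilon$ a.s., for every $\varepsilon>0$. ∎

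We now estimate $\chi$ in terms of the law of $R$. For real $\theta$ outside the discrete zero set of $\psi$, write
$$1-\mathrm Ee^{i\theta Y_1}=\psi(\theta)w(\theta),\qquad w(\theta)=(1-p)\Big(1+r\,\frac{\overline{\psi(\theta)}}{\psi(\theta)}\Big).$$
Whatever the law of $R$, the last factor lies on the circle with centre $1$ and radius $r$. Therefore
$$1-2p\le|w|\le1,\qquad |\arg w|\le\pi\delta.\tag{3}$$
The function $u\mapsto\arg(1+re^{iu})$ attains its maximum $\pi\delta$ at $u=\pi\alpha_k$. For $0<s\le1$, put
$$\kappa_s(\theta)=\frac{\theta}{\theta^2+s^2}-\frac{\theta}{\theta^2+1},\qquad \Lambda(s)=\frac1\pi\int_0^\infty\kappa_s(\theta)\arg w(\theta)\,d\theta .$$
The kernel $\kappa_s$ is nonnegative on $(0,\infty)$ and has integral $\log(1/s)$ there. So (3) gives
$$e^{\Lambda(s)}\le s^{-\delta}.\tag{4}$$

The proof of the next lemma uses an integral representation of the Wiener–Hopf factors, an idea going back to Baxter and Donsker [3].

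**Lemma 3.** *For every isotropic law there are constants $c,C>0$ such that*
$$c\,|\psi(s)|\,e^{\Lambda(s)}\le|\chi(s)|\le C\,\psi(is)\,e^{\Lambda(s)},\qquad 0<s\le1.$$

*Proof.* Let $\tau=\inf\{n\ge1:Z_n\le0\}$ and $\chi_-(\zeta)=1-\mathrm E[e^{i\zeta|Z_\tau|};\tau<\infty]$. The Wiener–Hopf factorization [1, Chapter VIII] states that
$$\psi w=\chi\,\overline{\chi_-}\quad\text{on }\mathbb R.\tag{5}$$
The functions $\psi,\chi,\chi_-$ are continuous on the closed upper half-plane, and analytic and nonzero in its interior. Their values lie in the closed disc with centre $1$ and radius $1$, so they have positive real part wherever they do not vanish. Using principal logarithms, define
$$F_1=\log\chi-\log\psi,\qquad F_2=\log\chi_-.$$
Both functions are real on the positive imaginary axis and have bounded imaginary part. After a conformal map to the disc they therefore belong to the Hardy space $H^2$, so the Poisson and Schwarz formulas apply to them.

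Almost everywhere on $\mathbb R$, all four factors in (5) have arguments in $(-\pi/2,\pi/2)$. Hence $\log w=F_1+\overline{F_2}$ there, that is,
$$\operatorname{Re}(F_1+F_2)=\log|w|,\qquad \operatorname{Im}(F_1-F_2)=\arg w.$$
By (3) and the Poisson formula, $(F_1+F_2)(is)$ is bounded. Since $\arg w$ is odd, the Schwarz formula gives
$$(F_1-F_2)(is)-(F_1-F_2)(i)=\frac1\pi\int_{\mathbb R}\kappa_s(\theta)\arg w(\theta)\,d\theta=2\Lambda(s).$$
Adding and subtracting, we obtain
$$\chi(is)=\psi(is)e^{\Lambda(s)+O(1)},\qquad \chi_-(is)=e^{-\Lambda(s)+O(1)}.$$
For $x\ge0$ we have $|1-e^{ix}|\le4(1-e^{-x})$. Therefore $|\chi(s)|\le4\chi(is)$ and $|\chi_-(s)|\le4\chi_-(is)$. The first inequality gives the upper bound of the lemma. The second, together with (3) and (5), gives the lower bound. ∎

**Theorem 1.** *Suppose that $X$ has an isotropic law on the $k$-spider, $k\ge3$.*

(i) *If*
$$\int_1^\infty\frac{dx}{x^{2\alpha_k-1}\,m(x)^2}=\infty,\tag{6}$$
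*then $\liminf n\,d(z,\vec X_n)=0$ a.s. In particular, this holds whenever $\mathrm ER^{\alpha_k}<\infty$.*

(ii) *If $\mathrm P(R>x)$ is regularly varying with index $-\alpha$, where $0<\alpha<\alpha_k$, then the inductive mean is transient at $z$.*

(iii) *Suppose that $\mathrm P(R>x)=x^{-\alpha_k}L(x)$ for large $x$, where $L>0$ is continuously differentiable and $xL'(x)/L(x)=O(1/\log x)$. Then the inductive mean is recurrent at $z$ if $\int^\infty dx/(xL(x)^2)=\infty$, and transient otherwise.*

*Proof.* (i) Since $\psi(is)\le s\,m(1/s)$, Lemma 3 and (4) give $|\chi(s)|\le Cs^{1-\delta}m(1/s)$. For $0<\eta\le1$, it follows that
$$\int_0^\eta\frac{ds}{|\chi(s)|^2}\ge c\int_{1/\eta}^\infty\frac{dx}{x^{2\delta}m(x)^2}=\infty,$$
because $2\delta=2\alpha_k-1$. Now apply Lemma 2. If $\mathrm ER^{\alpha_k}<\infty$, then $m(x)\le x^{1-\alpha_k}\mathrm ER^{\alpha_k}$, and the integrand in (6) is at least $c/x$.

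(ii) The Abelian theorem for characteristic functions [10] gives
$$\psi(\theta)\sim\Gamma(1-\alpha)e^{-i\pi\alpha/2}\,\mathrm P(R>1/\theta)\quad\text{as }\theta\downarrow0.\tag{7}$$
Hence $\arg w(\theta)\to\omega:=\arg(1+re^{i\pi\alpha})$, and $\Lambda(s)\sim(\omega/\pi)\log(1/s)$. By Lemma 3, $|\chi(s)|\ge s^{\rho+o(1)}$, where
$$\pi\rho=\pi\alpha-\omega=\arg(r+e^{i\pi\alpha}).$$
Since $r+\cos\pi\alpha>0$, we have $\rho<1/2$, and Lemma 2 gives transience.

(iii) Write $\alpha=\alpha_k$. The function $L$ is slowly varying, so $m(x)\sim x^{1-\alpha}L(x)/(1-\alpha)$. Divergence of the stated integral is therefore equivalent to (6), and implies recurrence.

For the converse we need an error term in (7). Choose $\eta=C/\log(1/\theta)$ to bound $|xL'(x)/L(x)|$ on $x\ge\theta^{-1/2}$. For small $\theta$, the density of $\theta R$ at $t\ge\sqrt\theta$ equals
$$\mathrm P(R>1/\theta)\,\alpha t^{-1-\alpha}\Big[1+O\big(\eta(1+|\log t|)(t^\eta+t^{-\eta})\big)\Big].$$
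Integrate this against $1-e^{it}$, using $|1-e^{it}|\le\min\{t,2\}$ and
$$\int_0^\infty(1-e^{it})\,\alpha t^{-1-\alpha}dt=\Gamma(1-\alpha)e^{-i\pi\alpha/2}.$$
The range $t<\sqrt\theta$ contributes at most $\theta^{(1+\alpha)/2+o(1)}$, both to $\psi(\theta)$ and to the main term. So (7) holds with relative error $O(1/\log(1/\theta))$.

Consequently $\overline\psi/\psi=e^{iu}$ with $u=\pi\alpha_k+O(1/\log(1/\theta))$. The smooth function $\arg(1+re^{iu})$ has its maximum at $\pi\alpha_k$, so
$$\pi\delta-\arg w(\theta)=O\big(\log^{-2}(1/\theta)\big).$$
As $\kappa_s(\theta)\le1/(\theta(1+\theta^2))$, we conclude that $\Lambda(s)=\delta\log(1/s)+O(1)$. Lemma 3 now gives $|\chi(s)|\ge c\sqrt s\,L(1/s)$ for small $s$. If $\int^\infty dx/(xL(x)^2)<\infty$, transience follows from Lemma 2. ∎

**Example 1.** Consider isotropic laws on the tripod. Every law with $\mathrm P(R>x)=O(x^{-2/3}\sqrt{\log x})$ gives recurrence. If $\mathrm P(R>x)=x^{-2/3}(\log x)^\gamma$ for large $x$, with $\gamma>1/2$, the mean is transient, although all moments of order below $2/3$ are finite.

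We next ask whether unequal leg probabilities can do better. From now on, $R$ has the Pareto law
$$\mathrm P(R>x)=x^{-\alpha},\qquad x\ge1,\quad 0<\alpha<1.\tag{8}$$
Let $\mu(dt)=\alpha t^{-1-\alpha}dt$ on $(0,\infty)$. For $-1<\nu<\alpha$, define
$$I_\pm(\nu)=\int(|1\pm t|^\nu-1)\,\mu(dt),\qquad I_0(\nu)=\int_1^\infty(t-1)^\nu\mu(dt)=\frac{\Gamma(1+\nu)\Gamma(\alpha-\nu)}{\Gamma(\alpha)}.$$

**Lemma 4.** *Let $\phi(x)=(x+y)^\nu$, where $y\ge0$. As $v\to\infty$ and $y/v\to0$,*
$$v^{\alpha-\nu}\mathrm E[\phi(|v\pm R|)-\phi(v)]\to I_\pm(\nu),\qquad v^{\alpha-\nu}\mathrm E[\phi(R-v);R>v]\to I_0(\nu).$$
*Moreover,*
$$I_+(\nu)=I_0(\nu)\frac{\sin\pi\nu}{\sin\pi\alpha},\qquad I_-(\nu)=I_0(\nu)\Big(1-\frac{\sin\pi(\alpha-\nu)}{\sin\pi\alpha}\Big).\tag{9}$$

*Proof.* The law of $R/v$ is $v^{-\alpha}\mu$ restricted to $[1/v,\infty)$. The rescaled integrands are bounded by $Ct$ for $t\le1/2$, and by $C(1+|1\pm t|^\nu)$ otherwise. The limits follow by dominated convergence.

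For $0<\nu<\alpha$, integration by parts gives $I_+(\nu)=\nu\mathrm B(1-\alpha,\alpha-\nu)$ and $I_-(\nu)=I_0(\nu)-\nu\mathrm B(1-\alpha,\nu)$, where $\mathrm B$ is the beta function. Euler's reflection formula yields (9), which extends to $-1<\nu<\alpha$ by analyticity. ∎

**Theorem 2.** *Let $X=(J,R)$ on the $k$-spider, where $R$ satisfies (8) and is independent of $J$. Put $p_j=\mathrm P(J=j)$ and $q=\sum_jp_j^2$.*

(i) *If $q+(1-q)\cos\pi\alpha<0$, then the inductive mean is recurrent at $z$.*

(ii) *If $q+(1-q)\cos\pi\alpha>0$, then $d(z,\vec X_n)\to\infty$ a.s.*

*Proof.* As in [2], consider the Markov chain $\vec S_n=n\vec X_n$. An observation $(l,R)$ moves it from $(j,v)$ to $(j,v+R)$ if $l=j$. If $l\neq j$, it moves to $(j,v-R)$ when $R\le v$, and to $(l,R-v)$ when $R>v$. Set
$$c_j=\frac{\pi(p_j+(1-p_j)\cos\pi\alpha)}{\sin\pi\alpha},\qquad \bar c=\sum_jp_jc_j=\frac{\pi(q+(1-q)\cos\pi\alpha)}{\sin\pi\alpha}.$$
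For small $|\nu|$, the function $\phi(j,v)=(1+\nu c_j)(1+v)^\nu$ is positive. By Lemma 4, its expected increment from $(j,v)$, multiplied by $v^{\alpha-\nu}$, converges as $v\to\infty$ to
$$(1+\nu c_j)\big[p_jI_+(\nu)+(1-p_j)I_-(\nu)\big]+\nu I_0(\nu)(\bar c-c_j)=\nu\bar c+O(\nu^2).$$
Here we used (9) and $I_0(0)=1$. Fix a small $\nu$ with $\nu\bar c<0$. Then, for some $K$, the process $\phi(\vec S_n)$ is a supermartingale as long as $V_n>K$.

(i) Here $\nu>0$. Start the supermartingale at any fixed time, and stop it when $V_n\le K$. It converges a.s. to a finite limit. On the other hand, $\limsup V_n=\infty$ a.s. by Proposition 1. So the stopping time is a.s. finite.

(ii) Here $\nu<0$. Let $\sigma_l$ be the first time at which $V_n\ge2^l$. Since $R_n\le V_n+V_{n-1}$, we have $\mathrm P(\sigma_l>l2^{(l+1)\alpha})\le Ce^{-l}$. For $0<\varepsilon<1$ and large $l$, optional stopping gives
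$$\mathrm P\big(V_n\le2^{l(1-\varepsilon)}\text{ for some }n\ge\sigma_l\big)\le C2^{-l\varepsilon|\nu|}.$$
By the Borel–Cantelli lemma, a.s. for all large $l$, we have $V_n>2^{l(1-\varepsilon)}$ whenever $n\ge l2^{(l+1)\alpha}$. Hence $\liminf\log V_n/\log n\ge1/\alpha>1$. ∎

**Remark 1.** On the tripod, $q\ge1/3$. So for $\alpha<2/3$ the mean escapes to infinity for every choice of the $p_j$. Recurrence for some $\alpha<1$ occurs as soon as $q<1/2$, which is weaker than the condition $\max_jp_j<1/2$ for tightness in [2]. For the probabilities $(0.6,0.2,0.2)$, the mean is recurrent at the origin when $0.79<\alpha<1$. With integrable distances it would converge to a point inside the first leg.

## 3. Binary trees

Let $T$ be the infinite tree with edges of unit length and all vertices of degree three, and let $z$ be a vertex. Choose a ray from $z$ by selecting each successive edge uniformly, without backtracking. Let $X$ be the point at distance $R$ along this ray, where $R$ is independent of the ray and satisfies (8). Define
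$$a_0=2\alpha-1,\qquad b_0=\frac2\pi\arctan\frac{1/2+\cos\pi\alpha}{\sin\pi\alpha},$$
and
$$\beta(\alpha)=\frac{(1-\alpha)\,a_0}{\alpha\,b_0},\qquad \frac12<\alpha<\frac23.$$
On this interval $(1-\alpha)a_0/\alpha$ increases from $0$, and $b_0$ decreases to $0$. So the equation $\beta(\alpha)=1$ has a unique root $\alpha_*$, and numerically $\alpha_*\approx0.597$. We set $\beta(\alpha)=0$ for $\alpha\le1/2$ and $\beta(\alpha)=\infty$ for $\alpha\ge2/3$.

Two exponents appear because the mean moves in two different ways. Within distance $1$ of $z$ it moves as on the tripod. Far from $z$, almost every observation initially pulls it towards $z$.

To make this precise, extend $[z,\vec X_{j-1}]$ to a ray by a fixed rule. Let $G_j$ be the length of its overlap with the $j$th random ray. The variables $G_j$ and $R_j$ are independent of each other and of the past, and $\mathrm P(G_j\ge l)=2^{1-l}/3$ for $l\ge1$. In (1) we have $g_j=\min\{G_j,R_j,d(z,\vec X_{j-1})\}$, so $(V_j)$ is a time-inhomogeneous Markov chain. Let $Y_j=R_j$ if $G_j=0$, and $Y_j=-R_j$ otherwise. On $\{V_{j-1}=v\}$, Lemma 1 gives
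$$|v-R_j|\le V_j\le\min\{|v-Y_j|,\ |v-R_j|+2jG_j\},\tag{10}$$
$$V_j=|v-Y_j|\quad\text{if }v\le j-1.\tag{11}$$
Write $\Delta_j\phi(v)=\mathrm E[\phi(V_j)-\phi(v)\mid V_{j-1}=v]$ for $j\ge2$.

**Lemma 5.** *Fix $0<a<\alpha$ and $0<b<1$, and let $f(v)=v^a$ and $h(v)=(v+y)^{-b}$. There are constants $K\ge1$ and $c,C>0$ such that the following hold for all $j\ge2$, $y\ge1$ and $v\ge Ky$.*

(a) $|\Delta_jf(v)|\le Cv^{a-\alpha}$ *and* $|\Delta_jh(v)|\le Cv^{-b-\alpha}$.

(b) *If $a>a_0$ and $b<b_0$, then $\Delta_jf(v)\ge cv^{a-\alpha}$. If also $v\le j-1$, then $\Delta_jh(v)\le0$.*

(c) *If $a<a_0$ and $b>b_0$, then $\Delta_jh(v)\ge cv^{-b-\alpha}$. If also $v\ge Kj$, then $\Delta_jf(v)\le-cv^{a-\alpha}$.*

*Proof.* Part (a) follows from Lemmas 1 and 4, since $f$ and $h$ are monotone. For $0\le p<1$, formula (9) gives
$$pI_+(\nu)+(1-p)I_-(\nu)=I_0(\nu)\frac{\sin\pi\nu}{\sin\pi\alpha}\Big[p+(1-p)\Big(\cos\pi\alpha+\sin\pi\alpha\,\tan\frac{\pi\nu}2\Big)\Big].$$
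Taking $p=0$, we see that $I_-(a)$ has the sign of $a-a_0$. Taking $p=1/3$, we see that $\frac13I_+(-b)+\frac23I_-(-b)$ has the sign of $b-b_0$.

By Lemma 4, the first claim of (b) now follows from $V_j\ge|v-R_j|$, and the second from (11). The first claim of (c) follows in the same way from $V_j\le|v-Y_j|$. Finally, (10) gives
$$v^{\alpha-a}\Delta_jf(v)\le\int_{1/v}^\infty\mathrm E\Big[\min\Big\{1+t,\ |1-t|+\frac{2jG_j}{v}\Big\}^a-1\Big]\mu(dt).$$
The expression inside the expectation lies between $|1-t|^a-1$ and $(1+t)^a-1$. By dominated convergence, the right-hand side tends to $I_-(a)$ as $j/v\to0$. This limit is negative if $a<a_0$, which proves the last claim. ∎

**Theorem 3.** *Let $X$ have Pareto distance (8) and an independent uniform direction on the regular binary tree, as above.*

(i) *If $\alpha_*<\alpha<1$, then the inductive mean is recurrent at $z$.*

(ii) *If $0<\alpha<\alpha_*$, then it is transient at $z$.*

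(iii) *If $1/2<\alpha<\alpha_*$, then*
$$\liminf_{n\to\infty}\frac{\log d(z,\vec X_n)}{\log n}=-\beta(\alpha)\quad\text{a.s.}$$

*Proof.* Let $\Sigma_n=R_1+\dots+R_n$, so that $V_j\le\Sigma_n$ for $j\le n$. Markov's inequality applied to $\sum_{j\le n}(R_j\wedge x)$, followed by integration in $x$, gives
$$\mathrm P(\Sigma_n>x)\le Cnx^{-\alpha},\qquad \mathrm E\Sigma_n^a\le Cn^{a/\alpha}\quad(0<a<\alpha).\tag{12}$$

*Lower bound on the distance.* Suppose that $\beta(\alpha)<\gamma<1$. Choose $a$ and $b$ as in Lemma 5(b) such that
$$\varepsilon:=b\gamma-a(1/\alpha-1)>0.$$
Let $n$ be large, $y=n^{1-\gamma}$ and $j>n$. For $Ky\le v\le n$ we have $\Delta_jh(v)\le0\le\Delta_jf(v)$. For $v>n$,
$$\Delta_jh(v)\le Cn^{-a-b}v^{a-\alpha}\le C_1n^{-a-b}\Delta_jf(v).$$
Thus, from time $n$ on, $h(V_j)-C_1n^{-a-b}f(V_j)$ is a supermartingale as long as $V_j>Ky$.

Let $\sigma$ be the first $j\ge n$ with $V_j\ge n$, and let $\tau$ be the first $j\ge\sigma$ with $V_j\le Ky$. Since $R_j\le V_j+V_{j-1}$, we have $\mathrm P(\sigma>2n)\le(1-(2n)^{-\alpha})^n$. On $\{\sigma\le2n\}$, apply optional stopping between $\sigma$ and $\tau\wedge4n$. With (12), this gives
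$$\frac{\mathrm P(\sigma\le2n,\ \tau\le4n)}{((K+1)y)^{b}}\le n^{-b}+C_1n^{-a-b}\,\mathrm E\Sigma_{4n}^a\le Cn^{-b+a(1/\alpha-1)}.$$
Consequently,
$$\mathrm P\Big(\min_{2n\le j\le4n}V_j\le Kn^{1-\gamma}\Big)\le Cn^{-\varepsilon}.$$
The Borel–Cantelli lemma along powers of $2$ shows that a.s. $V_j\ge(j/4)^{1-\gamma}$ for all large $j$. This proves (ii). Letting $\gamma\downarrow\beta(\alpha)$ gives the inequality "$\ge$" in (iii).

*Upper bound on the distance.* Suppose that $0<\gamma<\beta(\alpha)$ and $\gamma\le1$. Choose $a$ and $b$ as in Lemma 5(c) such that
$$\varepsilon:=a(1/\alpha-1)-b\gamma>0.$$
Again let $y=n^{1-\gamma}$. For a small constant $\eta>0$, consider the nonnegative function
$$\phi=y^{-b}-h+\eta n^{-a-b}f.$$
Let $2\le j\le n$. For $Ky\le v\le Kn$, parts (a) and (c) of Lemma 5 give
$$\Delta_j\phi(v)\le(-cK^{-a-b}+\eta C)\,n^{-a-b}v^{a-\alpha}.$$
For $v\ge Kn$, part (c) gives $\Delta_j\phi(v)\le-\eta c\,n^{-a-b}v^{a-\alpha}$. We may therefore fix $\eta$, independently of $n$, so that $\Delta_j\phi(v)\le-c\,n^{-a-b}v^{a-\alpha}$ for all $v\ge Ky$.

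Let $n_0=\lceil n/\log n\rceil$, and let $\tau$ now be the first $j\ge n_0$ with $V_j\le Ky$. Summing the drift inequality and using (12), we obtain
$$\mathrm E\sum_{j=n_0}^{(\tau\wedge n)-1}V_j^{a-\alpha}\le Cn^{a+b}\,\mathrm E\phi(V_{n_0})\le Cn^{a/\alpha}\big(n^{-\varepsilon}+(\log n)^{-a/\alpha}\big).$$
On the event $\{\tau>n,\ \Sigma_n\le Mn^{1/\alpha}\}$, the sum is at least $\frac12M^{a-\alpha}n^{a/\alpha}$ for large $n$. Hence
$$\mathrm P(\tau>n)\le CM^{-\alpha}+CM^{\alpha-a}\big(n^{-\varepsilon}+(\log n)^{-a/\alpha}\big).$$
Letting $n\to\infty$ and then $M\to\infty$ shows that $\mathrm P(\tau\le n)\to1$. So a.s., for infinitely many $n$, some $j\in[n/\log n,n]$ satisfies $V_j\le Kn^{1-\gamma}$.

If $\alpha>\alpha_*$, we may take $\gamma=1$, which proves (i). If $1/2<\alpha<\alpha_*$, letting $\gamma\uparrow\beta(\alpha)$ completes the proof of (iii). ∎

**Example 2.** Take $\alpha=5/8$, which lies between $\alpha_*$ and $2/3$. Map each observation to the tripod by keeping only its branch at $z$ and its distance from $z$. By Theorem 2, the inductive mean of the mapped sample escapes to infinity. By Theorem 3, the inductive mean of the original sample comes within $K/n$ of $z$ infinitely often. The reduction of binary trees to tripods in [2] therefore does not extend to this law.

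Some questions remain open. We have not decided the case $\alpha=\alpha_*$ in Theorem 3, nor the case of equality in Theorem 2 when the $p_j$ are unequal. We also do not know whether the thresholds of these two theorems are sufficient moment orders for irregular tails, when every branch has probability below $1/2$. Theorem 1 establishes this for isotropic laws on spiders.
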